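# The memory required for exact memory-based reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine how many examples the memory-based classifier PEBLS needs in order to represent a concept whose classes are separated by a function. Kasif, Salzberg, Waltz, Rachlin and Aha proved that PEBLS is 100% accurate on such a concept when it is given all $N^2$ points of an $N\times N$ grid, and they observed that this fails in three dimensions. We allow the training set to be chosen, and count repeated examples with multiplicity. We show that $\big(\frac{2\pi}{3\sqrt3}+o(1)\big)N^{3/2}$ examples always suffice in the plane, and that both the exponent and the constant are optimal. For almost all functions, and for the extremal function $y=x$, the bound is achieved without repeating an example. We then show that in every dimension $d\ge3$ every concept separated by a function has an exact training set of size $O(N^{d-1})$. This is optimal up to a factor independent of $N$ and $d$.

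*Keywords:* Memory-based learning; Value difference metric; MBR transform; Nearest neighbor; Teaching; Farey fractions

## 1. Introduction

A memory-based classifier answers a query by consulting the stored examples that resemble it most. When the attributes are symbolic, there is no given notion of resemblance, and the examples have two jobs. They supply the class labels, and they also supply the statistics from which the distance is computed. The system PEBLS [2] works in this way, using a modification (MVDM) of the value difference metric of Stanfill and Waltz [16]. Deleting an example from such a system can change the distances between the examples that remain. It is therefore not obvious how large a memory the system needs, even for simple concepts.

Kasif et al. [10, Theorem 1] proved the basic representation theorem for MVDM: if the two classes on an $N\times N$ grid are separated by the graph of a function, then PEBLS trained on the whole grid makes no errors. This result has two limitations. It uses a memory as large as the domain. It is also confined to the plane, since training on the whole grid can fail for functions of two variables [10, Section 10.2].

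We address both limitations. Let $\tau_d(N)$ be the number of suitably chosen examples that PEBLS needs for 100% accuracy, in the worst case over concepts separated by a function on a $d$-dimensional grid of side $N$. The theorem of [10] gives $\tau_2(N)\le N^2$ and no bound for $d\ge3$. We prove that

$$\tau_2(N)=\kappa N^{3/2}+O(N^{7/5}\log N),\qquad \kappa=\frac{2\pi}{3\sqrt3}=1.209\ldots,$$

and that, for an absolute constant $C$,

$$\tfrac18N^{d-1}<\tau_d(N)\le CN^{d-1}\qquad(d\ge3,\ N\ge2).$$

The classifier is unchanged throughout, and it computes its metric from the chosen examples alone. Like the theorem they improve, these results concern representation. They make no claim about randomly drawn training sets.

## 2. The teaching framework

Write $[N]=\{1,\dots,N\}$, where $N\ge2$. The framework has four components.

(1) A *concept* is a set $A\subseteq[N]^d$, with complement $B$. Points of $A$ are *positive* and points of $B$ are *negative*. A function $f:[N]^{d-1}\to[N]$ defines the concept $A_f=\{(x,y):y\le f(x)\}$.

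(2) A *training set* $S$ is a nonempty finite multiset of correctly labelled grid points. Its size counts every copy of every example.

(3) For an attribute $i$ and a value $v$, let $p_i(v)$ be the proportion of positive examples among the members of $S$ with $i$th coordinate $v$. Values of attribute $i$ that do not occur in $S$ receive a common default, computed from $S$ by any fixed rule. (In our constructions every value occurs.) The map $u\mapsto(p_1(u_1),\dots,p_d(u_d))$ is the memory-based reasoning (MBR) transform of [10]. Up to a factor of two, the MVDM distance is

$$D(u,w)=\sum_{i=1}^d|p_i(u_i)-p_i(w_i)|.$$

(4) As in [10], PEBLS returns the label of a nearest example. We call $S$ *exact* for $A$ if, for every grid point $u$, all the examples nearest to $u$ have the label of $u$. Exactness thus does not depend on how ties are broken.

Let $\tau(A)$ be the least size of an exact training set, and let $\tau_d(N)=\max_f\tau(A_f)$. All implied constants below are absolute.

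## 3. The MBR transform in the plane

Fix $f:[N]\to[N]$. PEBLS treats values as symbols, so we may rename the values of $x$ to make $f$ nondecreasing.

We regard the $2N$ attribute values as *letters* of two *colors*, $x$ and $y$, and arrange them in a word. First comes $y=1$, then the $x$ with $f(x)=1$ in increasing order, then $y=2$, then the $x$ with $f(x)=2$, and so on. A *run* is a maximal string of consecutive letters of one color. For example, $f=(1,1,3)$ gives the word $y_1\,x_1x_2\,y_2y_3\,x_3$, which has four runs.

A grid point $(x,y)$ is an edge joining two letters of opposite colors. It is positive exactly when $y$ precedes $x$. A training set is thus a bipartite multigraph on the letters. Let $\theta(v)$ be the proportion of the edges at $v$ that go to the left. Then

$$p_1(x)=\theta(x),\qquad p_2(y)=1-\theta(y).$$

We say that a function $\theta$ on the letters is *ordered* if $\theta(u)\le\theta(v)$ whenever $u$ precedes $v$ and has the same color, with strict inequality when they lie in different runs.

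A *boundary point* is a grid point with a horizontal or vertical neighbor of the other class. The label changes at most once along each grid line, so there are at most $4N$ boundary points. Each of them joins two consecutive runs.

**Lemma 1.** *If $S$ meets every letter, contains every boundary point, and makes $\theta$ ordered, then $S$ is exact.*

**Proof.** Let $u$ be a query, and let $w\in S$ have the other label. Take a shortest lattice path from $u$ to $w$. Since $p_1$ and $p_2$ are monotone, $D$ is additive along this path.

Let $z,z'$ be the first two consecutive points on the path with different labels. Then $z\in S$, and $z$ has the label of $u$. The letter shared by $z$ and $z'$ lies between their other two letters, so those two belong to different runs. Hence $D(u,z)<D(u,z')\le D(u,w)$, and $w$ is not a nearest example. □

If $S$ is the whole grid, then $N\theta(v)$ is the number of letters of the other color that precede $v$, so $\theta$ is ordered. Lemma 1 therefore contains Theorem 1 of [10]. Our task is to make $\theta$ ordered with as few edges as possible.

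### 3.1. Fractions with small denominators

A letter whose probability is the reduced fraction $a/n$ must occur in at least $n$ examples. We will need the following standard estimates. Let $\mathcal F_Q$ be the increasing sequence of reduced fractions in $[0,1]$ with denominator at most $Q$.

**Lemma 2.** *Let $Q,k\ge2$.*

(a) *A subinterval of $[0,1]$ of length $\lambda$ contains $3\lambda Q^2/\pi^2+O(Q\log Q)$ terms of $\mathcal F_Q$.*

(b) *The denominators of any $T$ consecutive terms of $\mathcal F_Q$ sum to $\frac23QT+O(Q^2\log Q)$.*

(c) *The denominators of any $k$ distinct fractions in $[0,1]$ sum to at least $\kappa k^{3/2}-O(k\log k)$.*

**Proof.** By Möbius inversion, the interval contains $\lambda\varphi(q)+O(\sigma_0(q))$ reduced fractions with denominator $q$, where $\sigma_0$ counts divisors. The classical estimates [7]

$$\sum_{q\le Q}\varphi(q)=\frac{3Q^2}{\pi^2}+O(Q\log Q),\qquad \sum_{q\le Q}\sigma_0(q)=O(Q\log Q)$$

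give (a). By partial summation, the denominators of the terms counted in (a) sum to $2\lambda Q^3/\pi^2+O(Q^2\log Q)$. Comparing this with (a) gives (b).

For (c), at least $k-|\mathcal F_q|$ of the denominators exceed $q$. Summing over $0\le q\le Q=\pi\sqrt{k/3}$ gives

$$kQ-Q^3/\pi^2-O(k\log k)=\kappa k^{3/2}-O(k\log k).\qquad\square$$

## 4. MVDM and functions of one variable

In this section we determine $\tau_2(N)$ asymptotically. We assume that $N$ is large, and put

$$h=2\lceil N^{1/5}\rceil,\qquad \Lambda=N^{7/5}\log N.$$

### 4.1. A lower bound

**Theorem 1.** *If $f$ takes $k\ge2$ distinct values, then $\tau(A_f)\ge\kappa k^{3/2}-O(k\log k)$.*

**Proof.** Let $S$ be exact, and suppose that $f(x)<f(x')$. The queries $(x,f(x'))$ and $(x',f(x'))$ have different labels, so they cannot have the same transform. Thus $p_1(x)\ne p_1(x')$.

We obtain $k$ values of $x$ with distinct probabilities, and at most one of them is absent from $S$. Each of the others occurs at least as often as the reduced denominator of its probability. Now apply Lemma 2(c). □

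The same proof applies to any classifier that sees the query only through its MBR transform. Voting among several neighbors, or fitting a local model in the transformed space, cannot reduce the bound.

### 4.2. Choosing the probabilities

The lower bound counts only the $x$-letters. To match it, the same examples must also give the $y$-letters suitable probabilities. We first choose the probabilities, and construct the examples in Section 4.3.

Suppose each letter $v$ is to have $a_v$ edges to the left and $b_v$ to the right. For $0\le c\le2N$, write $v\preceq c$ if $v$ is among the first $c$ letters, and $v\succ c$ otherwise. Define

$$\mathrm{Pos}(c)=\sum_{x\preceq c}a_x+\sum_{y\succ c}b_y,\qquad \mathrm{Neg}(c)=\sum_{y\preceq c}a_y+\sum_{x\succ c}b_x.$$

The maxima of these two functions will control the numbers of positive and negative examples.

**Lemma 3.** *There are positive integers $a_v,b_v$, with sums $n_v=a_v+b_v$, such that:*

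(a) *$n_v=O(\sqrt N)$ and $1/h\le a_v/n_v\le1-1/h$;*

(b) *the function $v\mapsto a_v/n_v$ is ordered;*

(c) *$\mathrm{Pos}(c)+\mathrm{Neg}(c')\le\kappa N^{3/2}+O(\Lambda)$ for all $c,c'$.*

**Proof.** Suppose the word has $K$ runs. Put

$$\eta=1-\frac K{2N},\qquad Z=\frac{4N+K}6=N\Big(1-\frac\eta3\Big).$$

*Blocks.* Give weight 3 to the first letter of each run and weight 2 to every other letter. The total weight is $6Z$. Cut the word into $h-2$ consecutive blocks, numbered $2,\dots,h-1$, each of weight at most $6Z/(h-2)+3$.

A *piece* is a nonempty intersection of a run with a block. If block $j$ has $m_j$ letters and $k_j$ pieces, then

$$2m_j+k_j\le w:=\frac{6Z}{h-2}+4=\frac{6Z}h\big(1+O(1/h)\big).$$

From $k_j\le m_j$ and the arithmetic–geometric mean inequality we get

$$k_j\le w/3,\qquad m_j\sqrt{k_j}\le(w/3)^{3/2}.\tag{1}$$

*Fractions.* Let $T=\lceil N/h^2\rceil$. Let $Q_j$ be the least integer such that the open interval $((j-1)/h,\,j/h)$ contains at least $\lceil k_j/2\rceil+T$ terms of $\mathcal F_{Q_j}$. By Lemma 2(a),

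$$Q_j\le\pi\sqrt{h(\lceil k_j/2\rceil+T)/3}+O(h\log N)\le\pi\sqrt{hk_j/6}+O(N^{2/5}).$$

In particular $Q_j=O(\sqrt N)$. Number these terms $1,2,\dots$ in increasing order.

Independently for each block, choose $t_j$ uniformly from $\{0,\dots,T-1\}$. Every letter in piece $2i-1$ or piece $2i$ of block $j$ receives term number $t_j+i$ as its reduced fraction $a_v/n_v$. Consecutive pieces of a block have opposite colors, so (a) and (b) hold for every outcome.

*Sizes.* By Lemma 2(b), a letter $v$ in block $j$ satisfies

$$\mathbb E\,n_v\le\kappa\sqrt{hk_j/2}+O(N^{2/5}\log N).$$

Together with (1), this gives

$$\mathbb E\,n_v\le\kappa\sqrt Z+O(\Lambda/N),\qquad \mathbb E\sum_{v\text{ in block }j}n_v\le\frac{2\kappa Z^{3/2}+O(\Lambda)}h.\tag{2}$$

Let $U=\sum_va_v$ and $V=\sum_vb_v$. In block $j$ we have $a_v\le jn_v/h$ and $b_v\le(h+1-j)n_v/h$. By (2), both $U$ and $V$ have mean at most $\kappa Z^{3/2}+O(\Lambda)$.

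Let $X$ be the sum of $n_v$ over the $x$-letters that do not begin a piece, and define $Y$ likewise for the $y$-letters. Each color has at least $(K-1)/2$ runs, so each of these sums has at most $\eta N+1$ terms. By (2), both $X$ and $Y$ have mean at most $\kappa\eta N\sqrt Z+O(\Lambda)$.

Each of $U,V,X,Y$ is a sum of $h-2$ independent block contributions of size $O(N^{3/2}/h)$. Its standard deviation is therefore $O(N^{3/2}/\sqrt h)=O(\Lambda)$. By Chebyshev's inequality we can fix an outcome with

$$U,V\le\kappa Z^{3/2}+O(\Lambda),\qquad X,Y\le\kappa\eta N\sqrt Z+O(\Lambda).\tag{3}$$

*Cuts.* Let $s_v=1$ for $x$-letters and $s_v=-1$ for $y$-letters. Put $\Phi(c)=\sum_{v\preceq c}a_v+\sum_{v\succ c}b_v$. Then

$$2\,\mathrm{Pos}(c)=\Phi(c)+\sum_{v\preceq c}s_vn_v-\sum_vs_vb_v,$$

$$2\,\mathrm{Neg}(c')=\Phi(c')-\sum_{v\preceq c'}s_vn_v+\sum_vs_vb_v.$$

The increments $a_v-b_v$ of $\Phi$ are negative in blocks $j\le h/2$ and positive afterwards. Hence $\Phi$ is largest at an end of the word, and $\Phi\le\max(U,V)$.

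Next consider the sum of $s_vn_v$ over the letters between the cuts $c$ and $c'$. The first letters of pieces $2i-1$ and $2i$ of a block cancel when both are present. At most $h$ first letters are left uncancelled: one per block and one at each end of the interval. The remaining letters contribute a number in $[-Y,X]$.

Adding the two identities and using (3), we obtain

$$\begin{aligned}\mathrm{Pos}(c)+\mathrm{Neg}(c')&\le\max(U,V)+\tfrac12\max(X,Y)+O(h\sqrt N)\\&\le\kappa N^{3/2}\sqrt{1-\eta/3}\,(1+\eta/6)+O(\Lambda).\end{aligned}$$

Since $\sqrt{1-\eta/3}\le1-\eta/6$, this proves (c). □

### 4.3. Choosing the examples

We use two standard forms of the integral max-flow min-cut theorem [3]. Consider a bipartite graph on a vertex set $W$, with a nonnegative integer $\delta(v)$ at each vertex, and write $\delta(P)=\sum_{v\in P}\delta(v)$. Let $H$ be a largest collection of edges that meets each $v$ at most $\delta(v)$ times. If edges may be repeated, then

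$$\delta(W)-|H|=\max\{\delta(P):P\subseteq W\text{ spans no edge}\}.\tag{4}$$

If edges may not be repeated, and $e(P)$ counts the edges spanned by $P$, then

$$\delta(W)-|H|=\max\{\delta(P)-e(P):P\subseteq W\}.\tag{5}$$

**Theorem 2.** *Every $f:[N]\to[N]$ satisfies $\tau(A_f)\le\kappa N^{3/2}+O(N^{7/5}\log N)$. Consequently*

$$\tau_2(N)=\frac{2\pi}{3\sqrt3}\,N^{3/2}+O(N^{7/5}\log N).$$

**Proof.** The second assertion follows from the first and from Theorem 1 applied to $f(x)=x$.

If $f$ is constant, take all points of the forms $(x,1)$, $(x,N)$ and $(1,y)$. Then $p_2(y)\in\{0,1\}$ determines the label, and every query is at distance zero from an example. These at most $3N$ points are exact.

Otherwise the word has at least four runs. Call the first letter of each color a *left sink* and the last letter of each color a *right sink*. Both left sinks precede both right sinks. A letter is *regular* if it is not a sink and lies in neither the first nor the last run. Every regular letter lies between the two sinks of the other color.

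Start with the set $S_0$ consisting of the boundary points and the points $(i,i)$. It meets every letter and has at most $5N$ members. For a regular letter $v$ of degree $g_v$ in $S_0$, let $\mu_v$ be the least positive integer with $\mu_v\min(a_v,b_v)\ge g_v$. Lemma 3(a) gives

$$(\mu_v-1)n_v\le hg_v.\tag{6}$$

We will bring the left and right degrees of $v$ to exactly $\mu_va_v$ and $\mu_vb_v$. Let the *demands* $l_v,r_v\ge0$ be the numbers of left and right edges still missing. Letters that are not regular have demand zero.

Apply (4) to the graph of all positive edges, with $\delta(x)=l_x$ and $\delta(y)=r_y$, and add the resulting collection $H$. Meet each remaining unit of these demands by an edge to the sink of the other color on the required side. The number of edges added is

$$|H|+\big(\delta(W)-2|H|\big)=\delta(W)-|H|.$$

In a set spanning no positive edge, all the $x$-letters precede all the $y$-letters. So by (4) and (6) this number is at most $\max_c\mathrm{Pos}(c)+O(hN)$.

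In the same way, at most $\max_c\mathrm{Neg}(c)+O(hN)$ negative edges meet the demands $l_y$ and $r_x$. Finally, join each left sink to the right sink of the other color by $hN$ further edges. By Lemma 3(c), the total size is at most $\kappa N^{3/2}+O(\Lambda)$.

It remains to check that $\theta$ is ordered. A regular letter has $\theta(v)=a_v/n_v\in[1/h,1-1/h]$, and these values are ordered. The first run has $\theta=0$ and the last run has $\theta=1$. A left sink has at most $N$ left edges, all from $S_0$, and at least $hN$ right edges, so it has $\theta<1/h$. Similarly, a right sink has $\theta>1-1/h$. Thus $\theta$ is ordered, and Lemma 1 applies. □

The proof of Lemma 1 shows that, once the metric is fixed, the at most $4N$ boundary points are enough to answer every query. In the worst case, then, almost all of an optimal training set serves to define the metric.

### 4.4. Training sets without repetition

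The construction above repeats some edges. When the runs are short this can be avoided, so that the training set is obtained from the one in [10] purely by deleting examples.

**Theorem 3.** *Suppose that every run in the word of $f$ has at most $\Delta=\log^2N$ letters. Then $A_f$ has an exact training set of at most $\kappa N^{3/2}+O(N^{7/5}\log N)$ points, none of them repeated.*

**Proof.** Put $L=\lceil N^{0.51}\rceil$. The left sinks are now all the letters in the first $2L$ runs, and the right sinks are those in the last $2L$ runs. All other letters are regular.

Let $S_0$ contain every edge between consecutive runs and every edge between two sinks, so that $|S_0|=O(L^2\Delta^2)$. Define the demands as before. A regular letter has $g_v\le2\Delta$. By (6), all demands are at most some integer $Q=O(\sqrt N)$, and $\sum_v(\mu_v-1)n_v=O(hN\Delta)$.

Choose the positive edges by (5) instead of (4). We claim that this increases the count by at most $Q^2$. Given a set $P$, delete every $x$-letter preceded by more than $Q$ of the $y$-letters in $P$. This does not decrease $\delta(P)-e(P)$. Then delete the first $Q$ of the $y$-letters in $P$, or all of them if there are fewer. This costs at most $Q^2$ in $\delta(P)$ and leaves a set spanning no edge, which proves the claim. Treat the negative edges in the same way.

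From each of the two chosen collections discard the edges that lie in $S_0$. Then discard $\lceil N^{5/4}\rceil$ further edges, or all of them if there are fewer. Each discarded edge increases the final count by one, so the size bound is preserved.

There are four kinds of demand, according to color and side. The regular letters of either color carry at least $N/\Delta-2L$ distinct fractions, and each demand of such a letter is at least $n_v/h-2\Delta$. By Lemma 2(c), each kind totals at least

$$\Omega\big((N/\Delta)^{3/2}/h\big)-2N\Delta\ge N^{5/4}.$$

After the discarding, at least $N^{5/4}$ units of each kind are therefore unmet.

Go through the regular letters of one color from left to right. Deal their unmet left demands cyclically to the left sinks of the other color, starting with the leftmost. There are between $L$ and $L\Delta$ such sinks, and $Q<L$, so no edge is dealt twice. The only edges of $S_0$ between regular letters and left sinks join run $2L+1$ to run $2L$. Run $2L+1$ is served first and has at most $\Delta Q<L$ unmet units, so its new edges do not reach run $2L$. Thus no edge is repeated. Do this for both colors, and treat the right demands symmetrically.

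Consider the left sinks of one color. Their left degrees are at most $L\Delta$, are constant on runs, and increase strictly from run to run. Their total degrees lie in an interval $[G,G+\Delta+1]$, where

$$G\ge\lfloor N^{5/4}/(L\Delta)\rfloor>hL\Delta.$$

Hence they have $\theta<1/h$. Since $h>\Delta+1$, we also have $(\lambda+1)/(G+\Delta+1)>\lambda/G$ for $0\le\lambda\le L\Delta$. So $\theta$ increases strictly from run to run among these sinks. The right sinks are symmetric, and the regular letters again have $\theta(v)=a_v/n_v$.

Permuting the letters within a run does not change the concept, so we may sort each run by $\theta$. Then $\theta$ is ordered, $S_0$ contains every boundary point, and Lemma 1 applies. □

The hypothesis holds for every permutation $f$. By Theorem 1, the smallest exact *subset* of the grid for such a concept has $(\kappa+o(1))N^{3/2}$ points.

The hypothesis also holds for almost every function. With $k=\lfloor\Delta\rfloor$, a longer run requires $f$ to take some value at least $k$ times or to miss $k$ consecutive values. For a uniformly random $f$, this has probability at most $N/k!+Ne^{-k}=o(1)$.

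## 5. MVDM and functions of several variables

For $d\ge3$ the whole grid need not be exact. The example indicated in [10] can be written as follows. Let $N$ be even, let $f(x_1,x_2)=N$ if exactly one of $x_1,x_2$ exceeds $N/2$, and let $f(x_1,x_2)=1$ otherwise. On the whole grid $p_1$ and $p_2$ are constant, so PEBLS ignores the first two attributes. We now show that a different training set always succeeds.

Write points as $(x,y)$ with $x\in[N]^{d-1}$. A *line* is obtained by fixing $x$, a *level* by fixing $y$, and a *wall* by fixing one coordinate $x_i$. A level is *pure* if all its points have the same label, and *mixed* otherwise. Split each line into maximal segments of constant label, and let $\rho(A)$ be the total number of segments. Note that $\rho(A)\ge N^{d-1}$.

**Theorem 4.** *If $d\ge2$ and $A\subseteq[N]^d$ has a pure level, then $\tau(A)=O(\rho(A)+dN^2)$.*

**Proof.** Exchanging the classes if necessary, assume that level $y_0$ lies in $A$. Put

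$$M=4N(2d+1),\qquad \gamma=\frac1{4M},\qquad m_y=M+y.$$

We will place the mixed levels in order within an interval of length $\gamma$, and separate the walls by more than $\gamma$.

*Step 1: the examples to be retrieved.* On each line, ignore the pure levels and split the remaining points into maximal segments of constant label. Store both ends of each such segment. Also store all of level $y_0$, all of one level contained in $B$ if there is one, and one point from every level. This uses $s_0\le5\rho(A)$ examples.

*Step 2: balancing.* Apply the following rules for as long as either is applicable.

(i) If a wall meets $B$ and holds $a$ positive and $b$ negative examples with $b<2N+a/(2d)$, add a negative example in that wall.

(ii) If a mixed level $y$ holds fewer positive than negative examples, or if its number of positive examples is not a multiple of $m_y$, add a positive example in that level.

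At any moment, let $\alpha$ and $\beta$ be the total numbers of positive and negative examples. Rule (i) has been applied to a wall at most $2N+1+a/(2d)$ times, where $a$ is its current positive count. There are $(d-1)N$ walls, and each example lies in $d-1$ of them. Hence

$$\beta\le s_0+3dN^2+\alpha/2.$$

The positive count of a mixed level $y$ never exceeds the least multiple of $m_y$ that is at least both its initial positive count and its current negative count. Hence

$$\alpha\le s_0+\beta+N(M+N).$$

These inequalities give $\alpha+\beta=O(\rho(A)+dN^2)$. In particular, the process stops.

*Step 3: the levels.* In each mixed level $y$, add negative examples until the ratio of positive to negative examples is $m_y:(m_y+1)$. This is possible because the level holds an example and rule (ii) no longer applies. It takes at most $2\alpha$ examples, and rule (i) remains inapplicable. On the mixed levels we now have

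$$p_d(y)=\frac{m_y}{2m_y+1}\in\Big(\frac12-\gamma,\ \frac12\Big),\tag{7}$$

which is strictly increasing in $y$. Let $s$ be the current size of the training set.

*Step 4: the walls.* We add $s$ more examples, all in level $y_0$. This leaves $p_d$ unchanged. For each attribute $i<d$, we first decide how many of the new examples each of its walls will receive.

Consider in turn the walls of this attribute that meet $B$. Suppose such a wall holds $n$ examples, of which $b$ are negative. Since rule (i) is inapplicable, $n\ge2N$ and $b/n\ge1/(2d+1)$. We choose a new size $n'\in\{n,\dots,2n\}$ so that the negative proportion $b/n'$ differs by more than $\gamma$ from zero and from all proportions already chosen for this attribute.

Such a choice exists. Consecutive candidates $b/n'$ differ by at least $1/(4n(2d+1))$. Each of the at most $N$ numbers to be avoided therefore excludes at most

$$1+8\gamma n(2d+1)=1+\frac n{2N}$$

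candidates. In all, at most $N+n/2\le n$ of the $n+1$ candidates are excluded.

The increases $n'-n$ for this attribute total at most $s$. Assign the remainder to a wall of this attribute with the smallest resulting negative proportion. If some wall lies in $A$, that proportion is zero and stays zero. Otherwise it moves away from all the other proportions.

For each $i<d$, form a list of length $s$ in which each value appears as many times as its wall is to receive examples. The $j$th entries of these $d-1$ lists specify a point of level $y_0$. Adding these $s$ points realizes all the choices at once. Two different walls of one attribute now have probabilities more than $\gamma$ apart, unless both lie in $A$.

*Exactness.* Put $D'(x,x')=\sum_{i<d}|p_i(x_i)-p_i(x_i')|$. If $D'(x,x')\le\gamma$, then either $x=x'$ or both lines lie in $A$. In both cases the two lines carry identical labels.

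A query on a pure level is at distance zero from an example stored in Step 1. Every example at distance zero has the same value of $p_d$, which is 0 or 1, and so has the label of the query.

Now let $(x,y)$ be a query on a mixed level, and let $(x',y')$ be an example with the other label. The ends of the query's segment from Step 1 are stored and have the correct label. By (7), they are at distance less than $\gamma$. If $y'$ is pure or $D'(x,x')>\gamma$, then $(x',y')$ is at distance more than $\gamma$. Otherwise $(x,y')$ lies on a mixed level and has the other label. The end of the query's segment in the direction of $y'$ is then strictly closer than $(x',y')$, because (7) is strictly increasing. In no case is $(x',y')$ a nearest example. □

Theorem 4 applies well beyond concepts separated by one function. For instance, the grid points of a convex set that misses a level have $\rho\le3N^{d-1}$. For concepts separated by a function it gives the correct order in every dimension above two.

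**Theorem 5.** *There is an absolute constant $C$ such that, for all $d\ge3$ and $N\ge2$,*

$$\tfrac18N^{d-1}<\tau_d(N)\le CN^{d-1}.$$

**Proof.** Level 1 of $A_f$ is pure, and $\rho(A_f)\le2N^{d-1}$. Also $dN^2\le3N^{d-1}$. Theorem 4 therefore gives the upper bound.

An exact labelled training set determines $f$, and there are $N^{N^{d-1}}$ functions. Put $m=N^{d-1}/8$. The number of labelled multisets of size at most $m$ is

$$\binom{2N^d+\lfloor m\rfloor}{\lfloor m\rfloor}\le\big(e(16N+1)\big)^m<N^{8m}=N^{N^{d-1}}.$$

So some function needs more than $m$ examples. □

The counting argument holds for any deterministic learner. Thus for $d\ge3$, no such learner can be taught all these concepts with fewer examples than PEBLS, apart from a constant factor. This includes learners that know the numerical order of the attribute values.

## 6. Summary of related research

The closest earlier result is Theorem 1 of Kasif et al. [10], from which we take the concept class and the MBR transform. That paper also shows that MVDM is exact on a complete domain whenever the naive Bayes classifier is. We know of no subsequent bound on the smallest exact training set for MVDM.

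Asking for the best training set for a specified nearest neighbor algorithm is the helpful-teacher model of Salzberg, Delcher, Heath and Kasif [15]. Goldman and Kearns [4] studied teaching for arbitrary consistent learners. Liu and Zhu [11] studied it for particular linear learners, and we follow their convention that a training set is a multiset.

Keeping only examples near the class boundary goes back to Hart's condensed nearest neighbor rule [8]. Lemma 1 and Step 1 of Theorem 4 use this idea. The size of nearest neighbor representations has been studied by Hajnal, Liu and Turán [6] and more recently by Anthony [1]. In that work the metric does not depend on the stored examples, so the obstruction in Theorem 1 does not arise.

The fact that $k$ lattice vectors with distinct directions have total length at least of order $k^{3/2}$ underlies Jarník's theorem on lattice points on convex curves [9]. Lemma 2(c) is a version of that count. The same exponent occurs for oriented graphs whose vertices have distinct pairs of in- and out-degrees [12]. The additional difficulty here is to realize ordered fractions on both attributes at once, using only edges whose labels the concept prescribes, and with no loss in the leading constant.

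The MBR transform is now commonly called target encoding; see [14] for an empirical study. There is also a statistical literature on arrays that are monotone after unknown permutations, including [5,13]. It concerns estimation from noisy observations, rather than exact representation by a fixed classifier.

## 7. Conclusion

We have determined the worst-case number of examples that PEBLS needs to represent a concept separated by a function. In the plane the bound $N^2$ of [10] falls to $\frac{2\pi}{3\sqrt3}N^{3/2}$ asymptotically, and the separator $y=x$ shows that it can fall no further. In higher dimensions, where training on the whole grid can fail, the answer is $\Theta(N^{d-1})$ uniformly in $d$.

Several questions remain open. We removed repeated examples only for planar concepts with short runs, and we do not know whether the same bounds hold for subsets of the grid in general. The leading constant for $d\ge3$ is also undetermined. Finally, it would be useful to know whether Theorem 4 holds without a pure level.

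## References

[1] M. Anthony, Counting and covering in nearest-neighbour representations of Boolean functions, arXiv:2609.23094, 2026.

[2] S. Cost, S. Salzberg, A weighted nearest neighbor algorithm for learning with symbolic features, Machine Learning 10 (1) (1993) 57–78.

[3] L.R. Ford, D.R. Fulkerson, Flows in Networks, Princeton University Press, Princeton, NJ, 1962.

[4] S.A. Goldman, M.J. Kearns, On the complexity of teaching, Journal of Computer and System Sciences 50 (1995) 20–31.

[5] M. Graf, A. Carpentier, N. Verzelen, Optimal level set estimation for non-parametric tournament and crowdsourcing problems, arXiv:2408.15356, 2024.

[6] P. Hajnal, Z. Liu, G. Turán, Nearest neighbor representations of Boolean functions, arXiv:2004.01741, 2020.

[7] G.H. Hardy, E.M. Wright, An Introduction to the Theory of Numbers, 5th ed., Oxford University Press, Oxford, 1979, Chapter XVIII.

[8] P.E. Hart, The condensed nearest neighbor rule, IEEE Transactions on Information Theory 14 (1968) 515–516.

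[9] V. Jarník, Über die Gitterpunkte auf konvexen Kurven, Mathematische Zeitschrift 24 (1926) 500–518.

[10] S. Kasif, S. Salzberg, D. Waltz, J. Rachlin, D.W. Aha, A probabilistic framework for memory-based reasoning, Artificial Intelligence 104 (1998) 287–311.

[11] J. Liu, X. Zhu, The teaching dimension of linear learners, arXiv:1512.02181, 2015.

[12] Z. Majcher, J. Michael, J. Górska, Z. Skupień, The minimum size of fully irregular oriented graphs, Discrete Mathematics 236 (2001) 263–272.

[13] A. Pananjady, R.J. Samworth, Isotonic regression with unknown permutations: Statistics, computation, and adaptation, arXiv:2009.02609, 2020.

[14] F. Pargent, F. Pfisterer, J. Thomas, B. Bischl, Regularized target encoding outperforms traditional methods in supervised machine learning with high cardinality features, arXiv:2104.00629, 2021.

[15] S. Salzberg, A.L. Delcher, D. Heath, S. Kasif, Best-case results for nearest-neighbor learning, IEEE Transactions on Pattern Analysis and Machine Intelligence 17 (6) (1995) 599–608.

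[16] C. Stanfill, D. Waltz, Toward memory-based reasoning, Communications of the ACM 29 (12) (1986) 1213–1228.
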